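\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Fl}{\underline{F}}
\newcommand{\Pl}{\underline{\Psi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A nearly tight lower bound and sharp expansions for the rate distortion function of Bernoulli-Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the squared-error rate distortion function $R(D,p)$ of an i.i.d.\ source that is standard Gaussian with probability $p$ and zero otherwise. For all $0<D<p<1$ we give an explicit lower bound that is strictly larger than Chang's and lies within
$p\min\{1.6\sqrt{D/p},\,0.69/\sqrt{\log(1/p)}\}$ nats of $R(D,p)$. As $p\to0$, its ratio to $R(D,p)$ tends to one uniformly in $D$. We also expand $R(D,p)$ itself, with error $o(\sqrt D)$ as $D\to0$ for fixed $p$, and with error $o(p/\sqrt{\log(1/p)})$ as $p\to0$ for fixed $D/p$. In particular, for fixed $p$ the distance to the known high resolution asymptote is of exact order $\sqrt D\log^{3/2}(1/D)$. The last term of each expansion contains the same absolute constant, which is given by a variational problem and lies between $1/5$ and $1/2$. All other terms are explicit.
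\end{abstract}

\section{Bernoulli-Gaussian sequences and the known bounds on their rate distortion function}

\textbf{Notations:} logarithms are natural and rates are in nats. The $N(0,\theta)$ density is $\phi_\theta$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. The variables $S,N$ are independent $N(0,1)$. We write $H(p)$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, and $|\mu|$ for the mass of a measure. We also use
\[
A(t)=\Pr(|S|>t),\qquad B(t)=E[S^2;|S|\le t],\qquad \psi(x)=x-1-\log x\ge0,
\]
with $\psi(0)=\psi(\infty)=\infty$.

\medskip
A lossy code for a sparse signal spends rate on the positions of the non-zero entries and on their values. It can ignore small entries, so it need not describe all the positions. Chang \cite{Chang} bounded from below the rate that the positions must cost. Our aim is to determine the total rate, with a small and explicit error, at every sparsity and every distortion.

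\subsection{The source}

\begin{definition}
For $0<p<1$ and $q=1-p$, the Bernoulli-Gaussian variable $X$ has law $q\delta_0+pN(0,1)$. Its rate distortion function is
\[
R(D,p)=\inf\{I(X;\hat X):E(X-\hat X)^2\le D\}.
\]
\end{definition}

By the coding theorem \cite{Berger}, this is the least rate at which i.i.d.\ copies of $X$ can be reproduced with mean squared error $D$. Other Gaussian variances follow by scaling, and $R(D,p)=0$ for $D\ge p$. We therefore assume $0<D<p$ and put
\begin{equation}\label{eq:par}
\rho=\frac Dp,\qquad \Lambda=\log\frac1p,\qquad t=B^{-1}(\rho),\qquad a=A(t).
\end{equation}
Thus erasing the entries of magnitude at most $t$ costs distortion $D$ and leaves a fraction $a$ of the non-zero entries.

\subsection{Review of the parametric representation}

For $\theta>0$ and a probability measure $Q$ on $\mathbb R$, let
\[
f_Q=Q*\phi_\theta,\qquad \cL_\theta(Q)=-E\log\big(\sqrt{2\pi\theta}\,f_Q(X)\big).
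\]
We use the standard representation \cite{Berger,Csiszar}
\begin{align}
F(\theta)&:=\inf_Q\cL_\theta(Q)=\inf_{\hat X}\Big\{I(X;\hat X)+\frac{E(X-\hat X)^2}{2\theta}\Big\},\label{eq:F}\\
R(D,p)&=\sup_{\theta>0}\Psi(\theta),\qquad \Psi(\theta):=F(\theta)-\frac D{2\theta}.\label{eq:dual}
\end{align}
By \eqref{eq:F}, $\Psi$ is a concave function of $1/\theta$. For our source the range of $\theta$ can be reduced, as shown in Appendix~\ref{app:range}.

\begin{proposition}\label{prop:range}
$R(D,p)=\sup_{0<\theta\le\rho}\Psi(\theta)$.
\end{proposition}

\subsection{Known bounds on $R(D,p)$}

Chang \cite[Theorem 1 and Proposition 2]{Chang} proved
\begin{equation}\label{eq:chang}
R_C(D,p):=\frac p2\log\frac1\rho+\max_{L\ge0}\min_{U,r}\,(u+r)\,d_+\Big(\frac u{u+r}\Big\|p\Big)\ \le\ R(D,p)\ \le\ H(p)+\frac p2\log\frac1\rho .
\end{equation}
Here $u=pA(U)$, and $d_+(x\|p)$ equals $d(x\|p)$ for $x\ge p$ and zero otherwise. The minimum is over $U\ge L$ and $0\le r\le q$ with $rL^2+2p\int_L^U(s-L)^2\phi(s)\,ds\le D$. The max-min term tends to $p\Lambda$ as $D\to0$.

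In that limit the upper bound is the correct one. The results of Rosenthal and Binia \cite{RB} and of Gy\"orgy, Linder and Zeger \cite{GLZ} on mixed distributions give, for fixed $p$,
\begin{equation}\label{eq:glz}
R(D,p)=H(p)+\frac p2\log\frac pD+o(1)\qquad(D\to0).
\end{equation}
Palzer and Timo \cite{PT} later found a lower bound for spike sources that is asymptotically tight at low distortion. On the coding side, Weidmann and Vetterli \cite{WV} obtained upper bounds by classifying the samples according to their magnitude.

For Gaussian mixtures with non-degenerate components, Wang and G\"und\"uz \cite{WG} use a randomized classification. In the scalar case it is optimal when $D$ is below the smallest component variance. They also find the slope at zero rate. Our source has a component of variance zero, so that range of optimality is empty and the Shannon lower bound is trivial.

We are not aware of earlier work that determines the order of the remainder in \eqref{eq:glz}, or that determines $R(D,p)$ to within $o(p)$ as $p\to0$ with $D/p$ fixed. We do both.

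\section{A nearly tight lower bound on $R(D,p)$}

Our bound has the form of the Shannon lower bound. The source has no density, and we use in its place the upper envelope of two Gaussian curves.

\begin{definition}\label{def:g}
For $0<\theta<1$, let $g=\max\{\alpha\phi_\theta,\,p\phi\}$, where $\alpha$ is chosen so that $\int g=1$. Let $\pm T$, with $T>0$, be the points where the two curves cross. Equivalently,
\begin{equation}\label{eq:alphaT}
\alpha=p\sqrt\theta\,e^{(1-\theta)T^2/(2\theta)},\qquad \alpha\big(1-A(T/\sqrt\theta)\big)+pA(T)=1 .
\end{equation}
\end{definition}

Existence and uniqueness are checked in Section~\ref{sec:identity}.

\begin{theorem}[Main theorem]\label{thm:main}
For $0<D<p<1$ let
\begin{equation}\label{eq:Rl}
\Rl(D,p)=\frac{p-D}2+\sup_{0<\theta<1}\Big\{\log\frac1\alpha+\frac{1-\theta}{2\theta}\big(pE\min\{S^2,T^2\}-D\big)\Big\}.
\end{equation}
With the notation \eqref{eq:par}, the following hold.
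\begin{itemize}
\item[(a)] $R(D,p)\ge\Rl(D,p)>\frac p2\log\frac1\rho+pa\Lambda\ge R_C(D,p)$.
\item[(b)] $R(D,p)-\Rl(D,p)\le p\min\{1.6\sqrt\rho,\ 0.69/\sqrt\Lambda\}$.
\item[(c)] $R(D,p)/\Rl(D,p)\to1$ as $\min\{p,\,1-p,\,\rho,\,1-\rho\}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The first inequality in (a) is Lemma~\ref{lem:identity}, and the other two are Lemma~\ref{lem:compare}. Part (b) is Lemma~\ref{lem:upper}, and part (c) is Lemma~\ref{lem:ratio}.
\end{proof}

In the low distortion and sparse limits, the remaining gap comes from two thin layers around $\pm T$. The following constant measures the cost of one layer. It says how well a mixture of unit-variance Gaussians can imitate a step function.

\begin{definition}\label{def:kappa}
For a locally finite measure $\mu\ge0$ on $\mathbb R$, put $h_\mu=\mu*\phi$ and
\[
J(\mu)=\int_{-\infty}^0h_\mu(u)\,du+\int_0^\infty\psi(h_\mu(u))\,du .
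\]
The edge constant is $\kappa=\inf_\mu J(\mu)$.
\end{definition}

\begin{theorem}[Expansions of $R(D,p)$]\label{thm:exp}
The edge constant satisfies $1/5<\kappa<1/2$, and the following hold.
\begin{itemize}
\item[(a)] Fix $p\in(0,1)$ and let $\ell=\log\frac{(1-p)^2}{pD}$. As $D\to0$,
\begin{equation}\label{eq:expD}
R(D,p)=H(p)+\frac p2\log\frac pD-\sqrt{\frac{pD}{2\pi}}\Big(\frac23\ell^{3/2}+2\ell^{1/2}-2\kappa+o(1)\Big).
\end{equation}
\item[(b)] Fix $\rho\in(0,1)$. As $p\to0$,
\begin{equation}\label{eq:expp}
\frac{R(p\rho,p)}p=a\Lambda+\frac a2\log\frac{2\Lambda}{t^2}+a+\frac{1-\rho}2+\frac{\sqrt2\,\kappa\,t\phi(t)+o(1)}{\sqrt\Lambda}.
\end{equation}
\end{itemize}
Both expansions hold for $\Rl$ with $\kappa$ replaced by $0$.
\end{theorem}

The proofs take four steps. Section~\ref{sec:identity} writes $\cL_\theta(Q)$ as an explicit quantity plus two non-negative terms, which gives the lower bound. Section~\ref{sec:upper} constructs a $Q$ for which these terms are small. Section~\ref{sec:edge} finds their minimum to leading order. Section~\ref{sec:limits} optimizes over $\theta$ and treats the limits.

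\section{First step: lower bounding $\cL_\theta(Q)$ by the envelope $g$}\label{sec:identity}

Fix $0<\theta<1$ and write $\sigma=\sqrt\theta$. As a function of $\alpha$, the integral of $\max\{\alpha\phi_\theta,p\phi\}$ equals $p$ for $\alpha\le p\sigma$ and is strictly increasing afterwards. It is at most $1$ at $\alpha=q$. It exceeds $1$ at $\alpha=1$, because $p\phi>\phi_\theta$ in the tails. It is also jointly continuous in $(\alpha,\theta)$. Hence $\alpha\in[q,1)$ and $T>0$ exist, are unique, and are continuous in $\theta$. We have $g=\alpha\phi_\theta$ on $[-T,T]$ and $g=p\phi$ elsewhere.

Put $\tau=T/\sigma$. From \eqref{eq:alphaT} and $A(\tau)\le2\phi(\tau)/\tau$ we get
\begin{gather}
K:=\log\frac\alpha{p\sigma}=\frac{(1-\theta)\tau^2}2,\qquad \eps:=p\sigma\phi(T)=\alpha\phi(\tau),\label{eq:K}\\
1-\alpha=pA(T)-\alpha A(\tau),\qquad 0\le\alpha A(\tau)\le2\eps/\tau.\label{eq:mass}
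\end{gather}
The function $1-A$ is concave on $[0,\infty)$ and vanishes at $0$. So
$\alpha(1-A(\tau))\ge1-A(\sigma\tau)\ge\sigma(1-A(\tau))$, and therefore
\begin{equation}\label{eq:tau}
\alpha\ge\sigma,\qquad \tau^2\ge2\Lambda .
\end{equation}

Define $\Fl(\theta)=-E\log(\sqrt{2\pi\theta}\,g(X))$ and
\[
V=\int p\phi\log\frac g{p\phi}=p\,\frac{1-\theta}{2\theta}\,E(T^2-S^2)_+ .
\]
Separating the atom of $X$, and then using \eqref{eq:K}, gives
\begin{align}
\Fl(\theta)&=q\log\frac1\alpha+p\Lambda+\frac p2\log\frac e\theta-V\label{eq:F1}\\
&=\log\frac1\alpha+\frac p2+p\,\frac{1-\theta}{2\theta}E\min\{S^2,T^2\}.\label{eq:F2}
\end{align}
Thus $\Rl(D,p)=\sup_{0<\theta<1}\Pl(\theta)$, where $\Pl(\theta)=\Fl(\theta)-D/(2\theta)$. We denote the gap by
\[
\Delta(\theta)=F(\theta)-\Fl(\theta).
\]

The next lemma shows that $1/g$ is feasible in the classical dual of the rate distortion problem \cite{Berger,Csiszar}. The symmetrization in its proof is the one used for the shift inequality for Gaussian measures of symmetric sets \cite{Borell}.

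\begin{lemma}\label{lem:identity}
Let $w=p\phi/g$ and
\begin{equation}\label{eq:s}
s(y)=\int(1-w(x))\phi_\theta(x-y)\,dx-\frac q\alpha e^{-y^2/(2\theta)} .
\end{equation}
Then $s\ge0$, and for every probability measure $Q$,
\begin{equation}\label{eq:identity}
\cL_\theta(Q)-\Fl(\theta)=E\,\psi\Big(\frac{f_Q(X)}{g(X)}\Big)+\int s\,dQ .
\end{equation}
In particular $\Delta\ge0$ and $R(D,p)\ge\Rl(D,p)$.
\end{lemma}

\begin{proof}
We have $\alpha(1-w)\phi_\theta=g-p\phi$, so $\int(1-w)\phi_\theta=q/\alpha$. Since $1-w$ is even and non-negative,
\[
s(y)=e^{-y^2/(2\theta)}\int(1-w(x))\phi_\theta(x)\Big(\cosh\frac{xy}\theta-1\Big)dx\ge0 .
\]
Next,
\[
E\,\frac{\phi_\theta(X-y)}{g(X)}=\frac q\alpha e^{-y^2/(2\theta)}+\int w(x)\phi_\theta(x-y)\,dx=1-s(y).
\]
Hence $Z=f_Q(X)/g(X)$ has mean $1-\int s\,dQ$. The left side of \eqref{eq:identity} is $-E\log Z=E\psi(Z)+1-EZ$, which proves the identity. The last claim follows from \eqref{eq:dual}.
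\end{proof}

\begin{lemma}\label{lem:compare}
$\Rl(D,p)>\frac p2\log\frac1\rho+pa\Lambda\ge R_C(D,p)$.
\end{lemma}

\begin{proof}
For every $L$, the pair $U=\max\{L,t\}$, $r=0$ is feasible in \eqref{eq:chang}, because $2p\int_L^U(s-L)^2\phi\le pB(t)=D$. Its value is $pA(U)\Lambda\le pa\Lambda$. This proves the second inequality.

For the first, let $m_0=\min\{\alpha\phi_\theta,p\phi\}$ and put
\[
\nu=\int m_0=\alpha-q,\qquad \beta=p-\nu=1-\alpha,\qquad v=\frac1\nu\int x^2m_0(x)\,dx .
\]
The quantity $\nu v+\beta\theta$ is continuous in $\theta$ and at most $\theta$. As $\theta\to1$ it tends to $p$, since then $\alpha\to1$ by \eqref{eq:tau} and $m_0\to p\phi$. So we may choose $\theta$ with $\nu v+\beta\theta=D$.

The density $m_0/\nu$ has differential entropy at most $\frac12\log(2\pi ev)$. Therefore
\[
V=\int m_0\log\frac{\alpha\phi_\theta}{m_0}\le\nu\log\frac\alpha\nu+\frac\nu2\log\frac{ev}\theta-\frac{\nu v}{2\theta}.
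\]
Substituting in \eqref{eq:F1},
\[
\Pl(\theta)\ge\alpha\,d\Big(\frac\nu\alpha\Big\|p\Big)+\beta\Lambda-\frac\beta2\log\theta-\frac\nu2\log v>\beta\Lambda+\frac p2\log\frac pD .
\]
The last step uses $1-\nu/\alpha=q/\alpha\ne q$ and the concavity of the logarithm. Finally, $0\le m_0\le p\phi$ gives
\[
t^2\nu-D\le\int(t^2-x^2)m_0(x)\,dx\le pE(t^2-S^2)_+=t^2p(1-a)-D .
\]
Hence $\nu\le p(1-a)$, that is, $\beta\ge pa$.
\end{proof}

\section{Upper bounding the gap $\Delta(\theta)$}\label{sec:upper}

We now choose $Q$ so that $f_Q$ is close to $g$. The choice corresponds to a randomized form of the magnitude classification in \cite{WV}: the part $m_0$ of the source is reproduced by zero and the rest is coded finely.

\begin{lemma}\label{lem:upper}
For all $p,\theta\in(0,1)$ we have $\Delta(\theta)\le4\eps$. Consequently
\[
R(D,p)-\Rl(D,p)\le p\min\Big\{\sqrt{\frac{8\rho}\pi},\ \frac2{\sqrt{\pi e\Lambda}}\Big\},
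\]
where $\sqrt{8/\pi}<1.6$ and $2/\sqrt{\pi e}<0.69$.
\end{lemma}

\begin{proof}
Let $m=g-\alpha\phi_\theta=(p\phi-\alpha\phi_\theta)_+$, which has mass $1-\alpha$. Take $Q=\alpha\delta_0+(m*\phi_\theta)(y)\,dy$. Then $f_Q=\alpha\phi_\theta+\tilde m$, with $\tilde m=m*\phi_\theta*\phi_\theta$.

On $[-T,T]$, which contains the atom of $X$, we have $f_Q\ge g$. Elsewhere $p\phi=g$, and the log-sum inequality gives $g\log(g/f_Q)\le m\log(m/\tilde m)$. Write $m=\int_0^\infty1_{E_\lambda}d\lambda$, where $E_\lambda=\{m>\lambda\}$. A second use of the log-sum inequality, now in $\lambda$, yields
\begin{equation}\label{eq:layer}
\Delta(\theta)\le\int m\log\frac m{\tilde m}\le\int_0^\infty\!\!\int_{E_\lambda}-\log(1_{E_\lambda}*\phi_\theta*\phi_\theta)(x)\,dx\,d\lambda .
\end{equation}
The derivative of $p\phi-\alpha\phi_\theta$ is $x(\alpha\phi_\theta/\theta-p\phi)$, which changes sign once on $(0,\infty)$. So each non-empty $E_\lambda$ with $\lambda>0$ consists of two bounded intervals. Moreover $E_\lambda$ is empty for $\lambda\ge p\phi(T)$.

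Let $I=(x_1,x_2)$ be one of these intervals, and put $\eta=1_I*\phi_\theta$ and $\Gamma(x)=-x\log x$. By Jensen's inequality, the contribution of $I$ to the inner integral is at most
\[
\int_I-\log(\eta*\phi_\theta)\le\int_I(-\log\eta)*\phi_\theta=\int_{\mathbb R}\Gamma(\eta).
\]
Here $\eta=\eta_1+\eta_2-1$, with $\eta_1(x)=\Phi((x-x_1)/\sigma)$ and $\eta_2(x)=\Phi((x_2-x)/\sigma)$. Since $\Gamma$ is concave and $\Gamma(1)=0$, we have $\Gamma(\eta)\le\Gamma(\eta_1)+\Gamma(\eta_2)$. Integration by parts and the Cauchy-Schwarz inequality give
\[
\int_{\mathbb R}\Gamma(\Phi(u))\,du=E\big[N(1+\log\Phi(N))\big]\le1,
\]
because $-\log\Phi(N)$ is exponential with mean one. Each interval thus contributes at most $2\sigma$, and \eqref{eq:layer} gives $\Delta(\theta)\le4\sigma p\phi(T)=4\eps$.

By Proposition~\ref{prop:range}, $R-\Rl\le\sup_{\theta\le\rho}\Delta(\theta)$. For $\theta\le\rho$ we have $\eps\le p\sqrt{\rho/(2\pi)}$. By \eqref{eq:tau} we also have $\eps=pT\phi(T)/\tau\le p/\sqrt{4\pi e\Lambda}$.
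\end{proof}

\section{The leading term of $\Delta(\theta)$: the edge constant}\label{sec:edge}

Call a measure \emph{simple} if it is the sum of a finite measure $\mu_0$ on $[-M,M]$ and Lebesgue measure on $(M,\infty)$, for some $M\ge0$. For such a measure $h_\mu(u)=(\mu_0*\phi)(u)+\Phi(u-M)$, and hence
\begin{equation}\label{eq:simple}
J(\mu)=|\mu_0|-M-\int_0^\infty\log h_\mu(u)\,du .
\end{equation}
The following facts are proved in Appendix~\ref{app:kappa}.

\begin{proposition}\label{prop:kappa}
We have $1/5<\kappa<1/2$, and $\kappa$ is the infimum of $J$ over simple measures.
\end{proposition}

We will also use the elementary inequality
\begin{equation}\label{eq:psi}
\psi(x)+cx\ge\log(1+c)\quad(c>-1),\qquad\text{and in particular}\quad x\le2\psi(x)+2 .
\end{equation}

\begin{lemma}\label{lem:edge}
Consider a sequence of pairs $(p,\theta)$ along which $\theta\to0$, $p$ is bounded away from $1$, and $T$ is bounded. Then $\Delta(\theta)/\eps\to2\kappa$.
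\end{lemma}

\begin{proof}
All limits are along the sequence. By \eqref{eq:K} and $\alpha\ge q$, we have $\tau\to\infty$. For $u\ge0$ put $r(u)=\phi(T+\sigma u)/\phi(T)$. Then $0<r\le1$ and $r\to1$ pointwise. Under $x=T+\sigma u$, the measure $p\phi(x)\,dx$ becomes $\eps\,r(u)\,du$.

\textbf{The upper bound.} Fix a simple measure $\mu$. Let $Q_+$ be the sum of the image of $\eps\mu_0$ under $v\mapsto T+\sigma v$ and the measure $p\phi_{1-\theta}(y)1\{y>T+\sigma M\}\,dy$. Let $Q_-$ be its reflection. Put $Q=\alpha\delta_0+Q_++Q_-$ and $f=Q*\phi_\theta$. Using $Q/|Q|$ in \eqref{eq:F},
\begin{equation}\label{eq:unnorm}
\Delta(\theta)\le E\log\frac{g(X)}{f(X)}+|Q|-1 .
\end{equation}
By \eqref{eq:mass},
\[
|Q|-1\le\frac{2\eps}\tau+2\eps|\mu_0|+pA(T+\sigma M)-pA(T)=2\eps\big(|\mu_0|-M+o(1)\big).
\]
On $[-T,T]$ we have $f\ge g$. At $x=T+\sigma u$ with $u>0$, the identity
$\phi_{1-\theta}(y)\phi_\theta(x-y)=\phi(x)\phi_{\theta(1-\theta)}(y-(1-\theta)x)$ and $r\le1$ give
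\[
\frac{f(x)}{g(x)}\ge k(u):=(\mu_0*\phi)(u)+\Phi\Big(\frac{(1-\theta)u-M-\sigma T}{\sqrt{1-\theta}}\Big).
\]
Now $k\to h_\mu$ pointwise. Eventually $\log\Phi(u/2-2M-1)\le\log k(u)\le(\mu_0*\phi)(u)$ for all $u>0$, and both bounds are integrable. By symmetry and dominated convergence,
\[
E\log\frac{g(X)}{f(X)}\le-2\eps\int_0^\infty r\log k=2\eps\Big(-\int_0^\infty\log h_\mu+o(1)\Big).
\]
With \eqref{eq:simple} and \eqref{eq:unnorm}, this gives $\limsup\Delta/\eps\le2J(\mu)$. By Proposition~\ref{prop:kappa}, $\limsup\Delta/\eps\le2\kappa$.

\textbf{The lower bound.} For the $n$th pair choose $Q_n$ with $\cL_\theta(Q_n)\le F(\theta)+\eps/n$. Let $\mu_n$ be the image of $Q_n/\eps$ under $y\mapsto(y-T)/\sigma$, and let $h_n=\mu_n*\phi$. At $x=T+\sigma u$ with $u>0$ we have $f_{Q_n}(x)/g(x)=h_n(u)/r(u)$. The regions $x>T$ and $y>0$ therefore contribute $\eps C_n$ to the right side of \eqref{eq:identity}, where
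\[
C_n=\int_0^\infty r\,\psi(h_n/r)\,du+\int_{v>-\tau}s(T+\sigma v)\,\mu_n(dv).
\]
The regions $x<-T$ and $y<0$ contribute the same expression for the reflection of $Q_n$. All other contributions are non-negative. So it suffices to prove $\liminf C_n\ge\kappa$. By Lemma~\ref{lem:upper}, $C_n\le5$.

We first estimate $s$. For $|z|\le\tau-\tau^{-1/2}$,
\[
w(\sigma z)=e^{-(1-\theta)(\tau^2-z^2)/2}\le e^{-(1-\theta)\sqrt\tau/2}\to0 .
\]
Since $q\le\alpha$, \eqref{eq:s} gives $s(\sigma z)\ge\Pr(|z+N|\le\tau)-e^{-z^2/2}-o(1)$ uniformly in $z$. Setting $z=\tau+v$,
\begin{equation}\label{eq:slack}
s(T+\sigma v)\ge\Phi(-v)-e^{-(\tau+v)^2/2}-o(1)\qquad\text{uniformly in }v\ge-\tau .
\end{equation}

We have three bounds on the mass of $\mu_n$.
\begin{enumerate}
\item For every $j\ge0$, $\mu_n([j,j+1])\le12/\phi(1)$. Indeed, \eqref{eq:psi} gives $h_n\le2r\psi(h_n/r)+2$, so $\int_j^{j+1}h_n\le12$. On the other hand, $h_n\ge\phi(1)\mu_n([j,j+1])$ on this interval.
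\item For each fixed $\gamma>0$, $\mu_n([\gamma-\tau,0])$ is bounded. Indeed, the right side of \eqref{eq:slack} is at least $1-e^{-\gamma^2/2}-o(1)$ on $[\gamma-\tau,-\tau/2]$, and at least $1/2-o(1)$ on $[-\tau/2,0]$.
\item The total mass is $1/\eps\le1/(q\phi(\tau))$.
\end{enumerate}

Take a subsequence along which $C_n$ tends to its lower limit. By 1) and 2), we may assume that $\mu_n$ converges vaguely to a locally finite measure $\mu$. Fix $u>0$ and take $\gamma=u/2$. By 3), the region $v<\gamma-\tau$ contributes at most
\[
\frac{\phi(\tau+u/2)}{q\phi(\tau)}\le\frac{e^{-\tau u/2}}q\to0
\]
to $h_n(u)$. On the remaining region, 1) and 2) bound the masses of all unit intervals uniformly. Hence $h_n(u)\to h_\mu(u)$.

Apply Fatou's lemma to the first term of $C_n$. For the second, use $s\ge0$, \eqref{eq:slack} and vague convergence on compact sets. We obtain
\[
\liminf C_n\ge\int_0^\infty\psi(h_\mu)\,du+\int\Phi(-v)\,\mu(dv)=J(\mu)\ge\kappa .\qedhere
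\]
\end{proof}

\section{Optimizing over $\theta$: the limiting regimes}\label{sec:limits}

The bounds on $\kappa$ in Theorem~\ref{thm:exp} are part of Proposition~\ref{prop:kappa}. For the expansions we localize the suprema as follows. Suppose that $0<\theta_1<\theta_0<\theta_2<1$ and
\begin{equation}\label{eq:local}
\max\{\Psi(\theta_1),\Psi(\theta_2)\}<\Pl(\theta_0).
\end{equation}
Since $\Pl\le\Psi$ and $\Psi$ is concave in $1/\theta$, both functions are below $\Pl(\theta_0)$ outside $[\theta_1,\theta_2]$. The suprema that give $R$ and $\Rl$ can then both be restricted to this interval.

\subsection{Low distortion: proof of Theorem~\ref{thm:exp}(a)}

Fix $p$ and let $\theta\to0$. Put $\eps_0=p\sqrt{\theta/(2\pi)}$ and $\ell_\theta=\log(q^2/(p^2\theta))$. By \eqref{eq:K}, $\tau^2\sim\log(1/\theta)$. So $T=\sigma\tau$ tends to zero faster than any power of $1/\tau$, and $\eps/\eps_0\to1$. From \eqref{eq:mass} and the definition of $V$,
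\[
\alpha-q=p(1-A(T))+\alpha A(\tau)=\eps_0(2\tau+o(1)),\qquad V=\eps_0\Big(\frac23\tau^3+o(1)\Big).
\]
The first estimate gives $q\log(1/\alpha)=q\log(1/q)-\eps_0(2\tau+o(1))$. With \eqref{eq:K} it also gives $\tau^2=\ell_\theta+O(\sigma\tau)$. Define
\[
G_c(\theta)=p\sqrt{\frac\theta{2\pi}}\Big(\frac23\ell_\theta^{3/2}+2\ell_\theta^{1/2}-2c\Big).
\]
By \eqref{eq:F1} and Lemma~\ref{lem:edge}, as $\rho\to0$ and uniformly for $\theta\in[\rho/2,2\rho]$,
\[
\Psi(\theta)=H(p)+\frac p2\log\frac1\rho-\frac p2\psi(\rho/\theta)-G_\kappa(\theta)+o(\sqrt\rho).
\]
The same holds for $\Pl$ with $G_0$ in place of $G_\kappa$. Since $G_c\to0$, condition \eqref{eq:local} holds for small $\rho$ with $(\theta_1,\theta_0,\theta_2)=(\rho/2,\rho,2\rho)$.

On this interval, $\psi(\rho/\theta)$ is at least a positive constant times $(\theta/\rho-1)^2$, while
$|G_c(\theta)-G_c(\rho)|=O(|\theta/\rho-1|\sqrt\rho\,\ell^{3/2})$. So the maximum of the explicit terms exceeds their value at $\theta=\rho$ by $O(\rho\ell^3)=o(\sqrt\rho)$. Since $\ell_\rho=\ell$, this proves \eqref{eq:expD} and its version for $\Rl$. \hfill$\square$

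\subsection{Sparse sources: proof of Theorem~\ref{thm:exp}(b)}

Fix $\rho$ and let $p\to0$. All estimates below are uniform for $\theta$ between $\theta_1=t^2/(8\Lambda)$ and $\theta_2=2t^2/\Lambda$. By \eqref{eq:K}, $K=\Lambda+O(\log\Lambda)$ and $T^2=2\theta K/(1-\theta)$. So $T$ moves continuously from $t/2+o(1)$ to $2t+o(1)$ and stays in $[t/3,3t]$. Let $\theta_0$ be a point where $T=t$.

Using $1/\theta=1+2K/T^2$, \eqref{eq:mass} and Lemma~\ref{lem:edge}, we get
\[
K=\Lambda+\frac12\log\frac{2\Lambda}{T^2}+O\Big(\frac{\log\Lambda}\Lambda\Big),\qquad
\frac1p\log\frac1\alpha=A(T)+O\Big(\frac1\Lambda\Big),\qquad
\frac\Delta p=\frac{\sqrt2\,\kappa T\phi(T)+o(1)}{\sqrt\Lambda}.
\]
Let $W(T)=(E\min\{S^2,T^2\}-\rho)/T^2$. By \eqref{eq:F2},
$\Pl(\theta)=\log(1/\alpha)+p(1-\rho)/2+pKW(T)$. Therefore
\begin{equation}\label{eq:sparse}
\frac{\Psi(\theta)}p=\Big(\Lambda+\frac12\log(2\Lambda)\Big)W(T)+\Big[A(T)-W(T)\log T+\frac{1-\rho}2+\frac{\sqrt2\,\kappa T\phi(T)}{\sqrt\Lambda}\Big]+o(\Lambda^{-1/2}).
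\end{equation}
The same holds for $\Pl$ with $\kappa$ replaced by $0$.

We have $W(t)=a$ and $W'(T)=2(\rho-B(T))/T^3$, where $B'>0$ and $B(t)=\rho$. Hence $W(T)\le a-c(T-t)^2$ on $[t/3,3t]$ for some $c>0$. This gives \eqref{eq:local} for small $p$. The square bracket in \eqref{eq:sparse} is Lipschitz in $T$, uniformly in $\Lambda\ge1$. So the maximum of the explicit terms exceeds their value at $T=t$ by $O(1/\Lambda)$. Evaluating at $T=t$ proves \eqref{eq:expp} and its version for $\Rl$. \hfill$\square$

\subsection{The ratio $R/\Rl$}

\begin{lemma}\label{lem:ratio}
$R(D,p)/\Rl(D,p)\to1$ along every sequence with $\min\{p,1-p,\rho,1-\rho\}\to0$.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $p$ and $\rho$ converge.

Suppose first that $\lim\rho<1$. By Lemma~\ref{lem:compare}, $\Rl\ge\frac p2\log(1/\rho)$, so it is enough to show $R-\Rl=o(p)$. If $p\to0$ or $\rho\to0$, this follows from Lemma~\ref{lem:upper}. If $p\to1$, then \eqref{eq:chang} gives $R-\Rl\le H(p)\to0$.

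Now suppose that $\rho\to1$, so $t\to\infty$. The quantity $1-\rho=E[S^2;|S|>t]$ is at least $at^2$ and is asymptotic to $at^2$. Since $\log(1/\rho)\ge1-\rho$, Lemma~\ref{lem:compare} gives
\[
\Rl\ge pa(\Lambda+t^2/2).
\]
Fix $\gamma>1$ and define $t'$ by $A(t')=\gamma a$. Then $t'/t\to1$, because $\log(1/A(t))\sim t^2/2$. The three-level reproduction $\hat X=t'\operatorname{sign}(X)1\{|X|>t'\}$ has distortion at most $p-p\gamma at'^2$, which is eventually below $D$. Hence
\[
R\le H(\hat X)\le p\gamma a\log\frac{2e}{p\gamma a}=\gamma pa\big(\Lambda+(1+o(1))t^2/2\big).
\]
So $\limsup R/\Rl\le\gamma$. Let $\gamma\downarrow1$.
\end{proof}

\section{Discussion and a numerical example}

\subsection{The size of the improvement}

For fixed $p$ and $D\to0$, Chang's lower bound misses $R(D,p)$ by $q\log(1/q)+o(1)$. For fixed $\rho$ and $p\to0$, Theorems~\ref{thm:main}(a) and \ref{thm:exp}(b) show that it misses by at least $\frac a2p\log\Lambda-O(p)$. In the same two limits, Theorem~\ref{thm:exp} gives
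\[
R-\Rl\sim\kappa\sqrt{\frac2\pi}\;p\sqrt\rho\qquad\text{and}\qquad R-\Rl\sim\sqrt2\,\kappa\,t\phi(t)\,\frac p{\sqrt\Lambda},
\]
respectively. Since $\kappa>0$, both terms in Theorem~\ref{thm:main}(b) have the correct order.

The upper bound in \eqref{eq:chang} is the rate of a code that describes the non-zero positions without error. By \eqref{eq:expD}, for fixed $p$ and $D\to0$ that code exceeds the optimal rate by $(\frac23+o(1))\sqrt{pD/(2\pi)}\log^{3/2}(1/D)$ nats per sample.

\subsection{A numerical example}

Take $p=0.1$ and $D=0.002$, so that $t\approx0.43$ and $a\approx0.667$. By Lemma~\ref{lem:compare}, Chang's lower bound is below $0.350$ nats, and his upper bound \eqref{eq:chang} is about $0.521$. The choice $\theta=0.01$ gives $T\approx0.302$ and $\alpha\approx0.926$, and then \eqref{eq:Rl} gives $R\ge0.407$. Theorem~\ref{thm:main}(b) confines $R$ to an interval of length less than $0.023$, whereas the interval \eqref{eq:chang} has length more than $0.17$.

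\section{Conclusions and future work}

The envelope of two Gaussian curves gives a lower bound on the Bernoulli-Gaussian rate distortion function, with an explicit error estimate for all $0<D<p<1$. The error was identified to leading order at low distortion for fixed $p$, and in the sparse limit for fixed $D/p$. We have not obtained a closed form for $R(D,p)$ at a fixed pair $(D,p)$, nor for $\kappa$. The proof of Lemma~\ref{lem:identity} relies on the symmetry of the amplitude density and not on its Gaussian shape. It is natural to ask for which other amplitude laws the gap is governed by the same constant $\kappa$.

\appendices

\section{The range of $\theta$: proof of Proposition~\ref{prop:range}}\label{app:range}

Let $Y\sim Q$ be independent of $N$, so that $f_Q$ is the density of $Y+\sqrt\theta N$. Then
\begin{equation}\label{eq:mono}
\cL_\theta(Q)+\frac p2\log\theta=-q\log Ee^{-Y^2/(2\theta)}+p\int\phi\log\frac\phi{f_Q}+\frac p2 .
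\end{equation}
Let $\theta<\theta'\le1$ and $c=\sqrt{(1-\theta')/(1-\theta)}$. Replace $(Y,\theta)$ by $(cY,\theta')$. The first term on the right does not increase, because $c^2/\theta'\le1/\theta$.

For the second term, consider the channel that multiplies its input by $c$ and adds independent $N(0,1-c^2)$ noise. It preserves $\phi$, and it maps the law of $Y+\sqrt\theta N$ to that of $cY+\sqrt{\theta'}N$. By data processing, the second term does not increase either. So $F(\theta)+\frac p2\log\theta$ is non-increasing on $(0,1]$. For $\rho\le\theta\le1$ it follows that
\[
\Psi(\theta)\le\Psi(\rho)-\frac p2\psi(\rho/\theta)\le\Psi(\rho).
\]
For $\theta>1$, the choice $Q=\delta_0$ gives $\Psi(\theta)\le(p-D)/(2\theta)\le(p-D)/2$. This is at most $\Psi(1)$, since $F(1)\ge p/2$ by \eqref{eq:mono}. \hfill$\square$

\section{Properties of $\kappa$: proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

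\textbf{The upper bound.} Take Lebesgue measure on $(0,\infty)$ in \eqref{eq:simple}. We have $-\log(1-x)\le x+0.8x^2$ on $[0,1/2]$. Also $\int_0^\infty(1-\Phi)=1/\sqrt{2\pi}$ and $\int_0^\infty(1-\Phi)^2=(\sqrt2-1)/(2\sqrt\pi)$. Hence
\[
\kappa\le-\int_0^\infty\log\Phi\le\frac1{\sqrt{2\pi}}+0.8\,\frac{\sqrt2-1}{2\sqrt\pi}<\frac12 .
\]

For the rest of the proof let $J(\mu)<\infty$ and $h=h_\mu$. By \eqref{eq:psi}, the integral of $h$ over any unit interval is at most $2J(\mu)+2$. So the $\mu$-masses of unit intervals are uniformly bounded, and $h$ is bounded and Lipschitz. It is positive because $\mu\ne0$. Since $\psi(h)$ is integrable on $(0,\infty)$, we get $h(u)\to1$ as $u\to\infty$. In particular $\inf_{u\ge0}h(u)>0$.

\textbf{The lower bound.} The identity $\phi(z)^2=e\,\phi(z-1)\phi(z+1)$ and the Cauchy-Schwarz inequality give
\[
h(u-1)\ge\frac{h(u)^2}{e\,h(u+1)}\ge\frac{h(u)}e-\frac{h(u+1)}{4e}.
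\]
By \eqref{eq:psi},
\[
J(\mu)\ge\int_0^1\big[h(u-1)+\psi(h(u))+\psi(h(u+1))\big]du\ge\log\Big(1+\frac1e\Big)+\log\Big(1-\frac1{4e}\Big)>0.21 .
\]

\textbf{Approximation by simple measures.} The translates $\mu(M+\cdot)$ are vaguely precompact. Any limit point $\mu_\infty$ as $M\to\infty$ satisfies $\mu_\infty*\phi\equiv1$. This determines the two-sided Laplace transform of $e^{-v^2/2}\mu_\infty(dv)$, so $\mu_\infty$ is Lebesgue measure. Hence the translates converge vaguely to Lebesgue measure.

Let $\mu_M$ be the restriction of $\mu$ to $[-M,M]$ plus Lebesgue measure on $(M,\infty)$, and put $h_M=\mu_M*\phi$. Let $\bar h_M$ equal $h$ on $(-\infty,M]$ and $1$ on $(M,\infty)$. Then
\[
|h_M-\bar h_M|(M+u)\le\Big|\int_{I_u}\phi(u-v)\big(\mu(M+dv)-dv\big)\Big|+\int_{v<-M}\phi(M+u-v)\,\mu(dv),
\]
where $I_u=(0,\infty)$ for $u\le0$ and $I_u=(-\infty,0]$ for $u>0$.

The first term tends to zero for each $u$, by the convergence of the translates and the uniform bound on unit intervals. It is at most $Ce^{-u^2/2}$ with $C$ independent of $M$, because $\phi(u-v)\le e^{-u^2/2}\phi(v)$ on $I_u$. The integral and the supremum of the second term are both at most $\mu((-\infty,-M))$. This tends to zero because $\int\Phi(-v)\mu(dv)<\infty$. Thus $\int_{\mathbb R}|h_M-\bar h_M|\to0$.

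The same bounds show that, for some fixed $b$ and all large $M$, we have $h_M\ge\frac12\inf_{u\ge0}h(u)$ on $[0,M-b]$. On $[M-b,\infty)$ we have $h_M\ge\Phi(-b)$. So on $[0,\infty)$ both $h_M$ and $\bar h_M$ stay above a positive constant independent of $M$, and $\psi$ is Lipschitz above that constant. It follows that
\[
J(\mu_M)=\int_{-\infty}^0h+\int_0^M\psi(h)+o(1)\to J(\mu).
\]
Each $\mu_M$ is simple, which completes the proof. \hfill$\square$

\end{document}
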